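# Optimal Data Integration for Policy Evaluation with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical controls can be combined with an A/B test through a covariate-dependent weight, but the best weight depends on an unknown shift between the two datasets. We determine how closely this oracle can be approached, for every class of weight functions and every shift of one unknown sign. The optimal ratio to the oracle's error is given, up to universal constants, by one variational formula. The result is nonasymptotic, and its constants do not depend on the number of contexts or on how rarely they are observed. Reward distributions may be unknown, asymmetric and different in every context. We assume only bounded means and second moments. The lower bound already holds for two-valued rewards, so heavy tails cost at most a constant factor for every weight class. The upper bound is attained by an explicit one-pass weight learner. In contrast, pessimistic weight selection has the same worst-case order as discarding the historical data.

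## 1 Introduction

Online experiments are short, while records collected under the control policy are plentiful. Reusing these records lowers the variance of an estimated average treatment effect (ATE). It also introduces bias when the mean reward in a context has changed, which is called a posterior shift.

Wu et al. [1] combine the two sources with a context-dependent weight. They choose it by minimizing an upper confidence bound on the mean squared error (MSE). They compare the result with the oracle weight in five scenarios of tail weight and shift size, under conditions specific to each scenario.

This leaves the underlying question open. Given a class of weights, how close to its oracle can any estimator come, uniformly over shifts and over heavy-tailed reward distributions? We call the worst ratio of root MSEs the *price* of an estimator, and we determine the smallest possible price.

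**Methodologically**, we give a new way to learn the weight. We start from a polynomial with positive coefficients that bounds the bias of pooling, up to the error we are allowed. The records update its coefficients through a recursion that makes each coefficient unlikely to fall. Borrowing from a context is reduced whenever that context becomes too influential. The method uses no likelihood and no estimate of the reward distribution.

**Theoretically**, we prove that the optimal price lies between $\Gamma_\infty$ and a universal multiple of $1+\Gamma_\infty$, where $\Gamma_\infty$ is defined in (4). A version that stores a polynomial of degree $D$ attains an analogous quantity $\Gamma_D$, which no U-statistic of order $D$ can beat. Table 1 summarizes the comparison with existing estimators.

**Table 1:** Prices for a class $\mathcal W$ containing the experiment-only weight. Here $\kappa$ is the factor by which the oracle reduces the root MSE when there is no shift. For finite classes, $\Gamma_\infty\le4\sqrt{\log(e|\mathcal W|\kappa)}$.

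| Estimator | Price |
|---|---|
| Experimental data only (EDO) | $\kappa$ |
| Pessimistic selection (Proposition 1) | at least $\kappa/300$ |
| Proposed (Corollary 1) | $O(1+\Gamma_\infty)$ |
| Any estimator (Corollary 1) | at least $\Gamma_\infty$ |

## 2 Related work

**Data integration.** Efficient pooling without a shift is studied in [3]. Pessimistic weighting is developed in [2] for constant weights and in [1] for weight functions. The cost of adapting to a scalar bias goes back to Bickel [4]; see also [5, 6], and [7] for several sources. Yao and Yin [8] construct adaptive minimax rules for smooth shift functions in a Gaussian limit experiment. Our results cover arbitrary weight classes in a finite-sample nonparametric model.

**Linear functionals.** The bias of pooling is a linear functional of the shift. Minimax and adaptive rates for such functionals are known for convex sets [9], finite unions of them [10, 11], and sparsity classes [12, 13]. Xie and Huang [14] treat sparsity with general loadings and sub-Weibull noise. In their model the means are unbounded and the tails affect the rate.

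Our lower bound is the classical Cauchy–Schwarz argument of Barankin [15] and Brown and Low [16], applied to mixtures as in [17]. The new part is that this bound is attained, for every monotone benchmark and under second moments alone.

**Detection.** The second moment in (4) is the standard tool for detection lower bounds [18, 19]. Its truncation is the basis of the low-degree method [20]. The closest result is that of Zheng and Wang [21], who prove that the optimized second moment determines Gaussian detection thresholds. They also use linear certificates on moment tensors. Their argument, like that of Nagda and Wein [22], relies on Gaussian reverse inequalities. Lemma 4 replaces these with an inequality that needs only second moments and tolerates data-dependent discounting.

**Other ingredients.** The quadratic term in our update resembles Catoni's influence function [23]. Restricting the influential variables of a polynomial is familiar from regularity lemmas [24]. Taking medians over independent folds is standard [25].

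## 3 Data integration with a learned weight

We first describe the model and the weighted estimators, and then the weight learner.

### 3.1 Model and weighted estimators

There are $K$ contexts with known probabilities $p_s>0$. Records come from three groups: treated units ($g=1$), experimental controls ($g=0$) and historical controls ($g=h$). The number of records in cell $(g,s)$ is Poisson with known mean $n_g(s)>0$. These means encode the covariate and policy shifts, and may be far below one. Cells are independent. Within a cell, rewards $R$ are i.i.d. with mean $r_g(s)$, independently of the count.

The target is $\mathrm{ATE}=\sum_sp_s\{r_1(s)-r_0(s)\}$. The posterior shift is $b=r_h-r_0$.

**Assumption 1** (Moments). *There are known constants $\sigma_g(s)\ge r_{\max}>0$ with $|r_g(s)|\le r_{\max}$ and $\mathbb E[R^2\mid g,s]\le\sigma_g^2(s)$.*

**Assumption 2** (Sign consistency). *Either $b(s)\ge0$ for all $s$, or $b(s)\le0$ for all $s$.*

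Let $\mathcal P$ be the set of all laws satisfying both assumptions. Bounded reward functions and sign consistency also appear in [1, Assumption 5 and Corollary 4]. Here the shift may vanish on some contexts and have any size on the others.

Let $\bar R_g(s)$ be the total reward in cell $(g,s)$ divided by $n_g(s)$. For $w\in[0,1]^K$, the weighted importance sampling estimator is
$$\widehat{\mathrm{ATE}}(w)=\sum_sp_s\{\bar R_1(s)-w_s\bar R_0(s)-(1-w_s)\bar R_h(s)\}.\tag{1}$$
The choice $w=\mathbf 1$ is EDO. Put $v_g(s)=\sigma_g^2(s)/n_g(s)$ and $\nu_s^2=v_0(s)+v_h(s)$, and define
$$\mu_s=\frac{b(s)}{\nu_s},\qquad w_s^*=\frac{v_h(s)}{\nu_s^2},\qquad (u_w)_s=p_s\nu_s(1-w_s),\qquad a=u_{w^*}.$$
Then (1) has bias $-\langle u_w,\mu\rangle$. Its variance is at most
$$V(w)=\sum_sp_s^2\{v_1(s)+w_s^2v_0(s)+(1-w_s)^2v_h(s)\}=V_*+\|a-u_w\|^2,\tag{2}$$
where $V_*=V(w^*)$. Equality holds when the second moments attain their bounds.

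An oracle that knows the shift and chooses from $\mathcal W\subseteq[0,1]^K$ therefore has worst-case root MSE
$$\rho_{\mathcal W}(\mu)=\inf_{w\in\mathcal W}\{V(w)+\langle u_w,\mu\rangle^2\}^{1/2}.\tag{3}$$
Write $|\mu|$ for the coordinatewise absolute value and $\circ$ for the coordinatewise product. Under Assumption 2, $\rho_{\mathcal W}(\mu)=\rho_{\mathcal W}(|\mu|)$.

More generally, a *benchmark* is a function $\rho:\mathbb R_+^K\to(0,\infty]$ that is nondecreasing in each coordinate and finite at some nonzero point. Write $\rho_0=\rho(0)$. The *price* of an estimator $\hat\tau$ is
$$\sup\frac{\{\mathbb E_P(\hat\tau-\mathrm{ATE})^2\}^{1/2}}{\rho(|\mu|)},$$
where the supremum is over $P\in\mathcal P$ with $\rho(|\mu|)<\infty$.

### 3.2 A sequential weight learner

Let $\Theta=\prod_s[0,r_{\max}/\nu_s]$. For a finitely supported probability measure $\pi$ on $\Theta$, draw $\theta,\theta'$ independently from $\pi$. For $D\in\{1,2,\dots,\infty\}$ define
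$$\|\pi\|_D^2=\mathbb E\sum_{d=0}^D\frac{\langle\theta,\theta'\rangle^d}{d!},\qquad
\Gamma_D=\sup_\pi\frac{\mathbb E\langle a,\theta\rangle}{\mathbb E\rho(\theta)+\rho_0\|\pi\|_D}.\tag{4}$$
Thus $\Gamma_D$ is large when some random shift causes much bias, is easy for the oracle, and is hard to distinguish from no shift. We have $\Gamma_D>0$ by the definition of a benchmark, and $\Gamma_D<\infty$ because $\|\mathbb E\theta\|\le\|\pi\|_D$.

Fix a finite $D$. For a multi-index $T\in\{0,1,\dots\}^K$, write $|T|=\sum_sT_s$, $T!=\prod_sT_s!$ and $\theta^T=\prod_s\theta_s^{T_s}$. Let $e_s$ be the $s$-th unit vector.

**Step 1: a certificate.** Before seeing the data, choose $c_T>0$ for $|T|\le D$ such that
$$\sum_T\frac{c_T^2}{T!}\le4\Gamma_D^2\rho_0^2,\qquad
F(\theta):=\sum_T\frac{c_T\theta^T}{T!}\ge\langle a,\theta\rangle-\Gamma_D\rho(\theta)\quad\text{on }\Theta.\tag{5}$$
Lemma 1 shows that this is possible.

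**Step 2: a monitor.** The monitor reads finitely many vectors $x\in\mathbb R^K$ arriving at distinct times in $(0,1]$. It stores coefficients $A_T>0$ for $|T|\le D$, with $A_T=0$ for $|T|>D$. It also stores a trust vector $f\in[0,1]^K$. Initially $A_T=11^{-|T|}c_T$ and $f=\mathbf 1$. Set
$$\varepsilon=\frac1{352},\qquad q(t)=2^j\ \text{ on }(4^{-j},4^{-j+1}],\ j\ge1,\qquad \lambda(t)=1+37\int_t^1q.$$
Since $\int_0^1q=3$, we have $1\le\lambda\le112$. Using the current $f$, define
$$\|A\|_t^2=\sum_T\frac{(\lambda(t)f)^T}{T!}A_T^2,\qquad(\partial_sA)_T=A_{T+e_s}.$$
The state evolves by three rules.

1. **Between arrivals**, $\frac{d}{dt}A_T^2=36q(t)\sum_sf_sA_{T+e_s}^2$.
2. **When $x$ arrives**, compute $B_T=\sum_sf_sx_sA_{T+e_s}$ for every $T$. Then set
$$A_T\leftarrow\{A_T^2+2A_TB_T+q(t)B_T^2\}^{1/2}.$$
3. **At time zero and after each arrival**, go through $s=1,\dots,K$. Replace $f_s$ by the largest value in $[0,f_s]$ for which $\|\partial_sA\|_t\le\varepsilon a_s$, or by zero if there is none.

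The coefficients stay positive because $q\ge2$. The output is $f(1)$.

With $f\equiv\mathbf 1$ and only the linear update $A_T\leftarrow A_T+B_T$, the final constant coefficient would be a U-statistic for the initial polynomial. Its mean could be carried by rare events, and discounting could then remove that mean. The quadratic terms in rules 1 and 2 prevent this.

**Step 3: the estimator.** Assign each record independently to an evaluation set with probability $1/2$, or to one of five folds with probability $1/10$ each. Give each control record in a fold an independent uniform arrival time, and encode it as
$$x=\frac{\sqrt{10}\,R}{n_h(s)\nu_s}e_s\ \text{ if historical},\qquad x=-\frac{\sqrt{10}\,R}{n_0(s)\nu_s}e_s\ \text{ if experimental}.\tag{6}$$
In each fold, run the monitor on this stream and on its negative, and take the coordinatewise minimum of the two outputs. Let $\hat f$ be the coordinatewise median over the five folds, and put
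$$\hat w_s=1-(1-w_s^*)\hat f_s.$$
The proposed estimator $\hat\tau_D$ is (1) with weight $\hat w$, computed on the evaluation set with $n_g(s)/2$ in place of $n_g(s)$. The weight $\hat w$ need not belong to $\mathcal W$.

## 4 Statistical properties and analytical comparisons

Say that an estimator has *degree at most $D$* if it is a sum, over $d\le D$ and over ordered $d$-tuples of distinct records, of a function of the tuple.

**Theorem 1** (Optimal price). *Let $\rho$ be any benchmark and $D\ge1$ an integer.*

*(a) With $C=2.2\times10^5$, every $P\in\mathcal P$ satisfies*
$$\{\mathbb E_P(\hat\tau_D-\mathrm{ATE})^2\}^{1/2}\le\sqrt{2V_*}+C\,\Gamma_D\,\rho(|\mu|).$$

*(b) Every estimator has price at least $\Gamma_\infty$. Every estimator of degree at most $D$ has price at least $\Gamma_D$. Both bounds hold even if the rewards in cell $(g,s)$ are restricted to the two values $\pm\sigma_g(s)$.*

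*(c) If $D\ge6\sum_sn_0(s)$, then $\Gamma_\infty\le\Gamma_D\le\sqrt2\,\Gamma_\infty$.*

Part (a) comes from bounding the final constant coefficient in two ways. Rule 3 keeps its mean below the initial norm plus a small multiple of the admitted bias (Lemma 3). Rules 1 and 2 keep its mean above a larger multiple of that bias, minus $\Gamma_D\rho(|\mu|)$ (Lemma 4). Hence little bias is admitted. Lemma 3 also bounds the variance added by withdrawing trust.

**Corollary 1** (Every weight class). *Let $\rho=\rho_{\mathcal W}$ for a nonempty $\mathcal W$. Let $\mathsf P$ be the infimum of the price over all estimators, and let $\mathsf P_2$ be the same quantity for two-valued rewards. Then*
$$\Gamma_\infty\le\mathsf P_2\le\mathsf P\le\sqrt2\,(1+C\Gamma_\infty).$$

Along any sequence of problems, the oracle's MSE can therefore be matched in order if and only if $\Gamma_\infty$ stays bounded. Moreover $1+\mathsf P$ and $1+\mathsf P_2$ have the same order. Unknown heavy tails never change the order of the price.

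**Corollary 2** (Finite classes). *If $\mathcal W$ is finite and contains $\mathbf 1$, and $\kappa=\sqrt{V(\mathbf 1)}/\rho_0$, then $\Gamma_\infty\le4\sqrt{\log(e|\mathcal W|\kappa)}$.*

Logarithmic bounds of this kind are familiar from Lepski-type selection [26]. Formula (4) gives the correct order whether or not this bound is tight.

Theorem 1 also covers prior knowledge about where shifts can occur. Let $\mathcal B\ne\{0\}$ be a nonempty subset of $\mathbb R_+^K$ that is closed under decreasing coordinates. Put
$$m(\mathcal B)=\sup\{\mathbb E\langle a,\theta\rangle:\ \pi\text{ on }\mathcal B\cap\Theta,\ \|\pi\|_\infty^2\le e\}.$$

**Corollary 3** (Restricted shifts). *The minimax root MSE over laws in $\mathcal P$ with $|\mu|\in\mathcal B$ lies between $m(\mathcal B)/3$ and $\sqrt{2V_*}+\sqrt2\,C\,m(\mathcal B)$. If $\mathcal B$ consists of the vectors supported on independent sets of a matroid with polytope $\mathcal M$, then $m(\mathcal B)$ is within a factor $\sqrt{e-1}$ of*
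$$\max\Big\{\sum_sa_sz_s\theta_s:\ z\in\mathcal M,\ \theta\in\Theta,\ \sum_sz_s^2(e^{\theta_s^2}-1)\le1\Big\}.\tag{7}$$

One example of such a matroid is a bound on the number of shifted contexts in each region.

We next compare with pessimistic selection. We give it the exact variance bound, so that only its bias bound has to be estimated.

**Proposition 1** (Pessimism). *Suppose $\mathbf 1\in\mathcal W$ and $3a/\|a\|\in\Theta$. Let $U(w)$ be computed from a random half of the records, with $U(\mathbf 1)=0$. Suppose that under every $P\in\mathcal P$, with probability at least $1/2$, $U(w)\ge|\langle u_w,\mu\rangle|$ for all $w\in\mathcal W$. Choose a minimizer of $U(w)^2+2V(w)$ over $\mathcal W$ and evaluate (1) on the other half. This estimator has price at least $\kappa/300$.*

The condition on $\Theta$ holds once all sample sizes are multiplied by a large enough common factor. For classes of bounded size, pessimism thus pays order $\kappa$ where order $\sqrt{\log(e\kappa)}$ is attainable. This does not conflict with [1, Corollary 3]. The additional conditions there make the variance of the treated group dominate, so that $\kappa\to1$.

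Finally, Assumption 2 cannot simply be dropped. With mixed signs the oracle can cancel biases across contexts, and no estimator can follow it.

**Proposition 2** (Mixed signs). *Drop Assumption 2 and evaluate (3) at the signed $\mu$. Suppose $w_1,w_2\in\mathcal W$ and $\mathbf 1-w_1,\mathbf 1-w_2$ are linearly independent. After multiplying all $n_g(s)$ by a large enough common factor, every estimator has price at least*
$$\frac14\left\{\frac{V(\mathbf 1)-V_*}{\max(V(w_1),V(w_2))}\right\}^{1/2}.$$

## Discussion

For sign-consistent shifts, the only obstacle to matching an oracle weight, up to constants, is a random shift that resembles no shift. Formula (4) measures this obstacle. It depends on the reward distributions only through the bounds in Assumption 1.

Two directions remain. Lemmas 3 and 4 allow dependence among the coordinates of an arriving vector, so the monitor can read whole episodes of a dynamic experiment. The price under unknown carryover dynamics is not determined here. Also, the low-degree heuristic [20] suggests that $\Gamma_D$ reflects computational limits beyond estimators of degree $D$. We do not prove this.

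# Appendix

## A Implementation Details

The monitor stores $\binom{K+D}{D}\le(K+1)^D$ coefficients. Between arrivals, rule 1 has the explicit solution
$$A_T^2(t')=\sum_U\frac{(\delta f)^U}{U!}A_{T+U}^2(t),\qquad\delta=36\int_t^{t'}q.$$
Rule 3 solves at most $K$ monotone polynomial equations in one variable. Each record therefore requires $(K+1)^{O(D)}$ arithmetic operations and at most $K$ scalar root computations.

The certificate (5) solves a convex feasibility problem that depends only on the design and the benchmark. We make no claim about the cost of this offline step.

## B Proofs of the Theorem, Corollaries and Propositions

A *stream with drift $m$* is a Poisson point process on $(0,1]\times\mathbb R^K$ with intensity $dt\,\Lambda(dx)$, where $\Lambda$ is finite and
$$\int x\,\Lambda(dx)=m,\qquad\int\langle z,x\rangle^2\Lambda(dx)\le\|z\|^2\quad\text{for all }z.\tag{8}$$
Let $(\mathcal F_t)$ be its filtration. For the monitor run on such a stream, put
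$$\bar f=\int_0^1f(t)\,dt,\qquad J(t)=\|A(t)\|_t^2+\varepsilon^2\sum_sa_s^2\{1-f_s(t)\}.$$

### B.1 Proof of Theorem 1

**Part (a).** For $f\in[0,1]^K$ define the loss
$$\ell(f,\mu)=\|a\circ(\mathbf 1-f)\|+\langle a\circ f,|\mu|\rangle.$$
We may assume $\eta:=\Gamma_D\rho(|\mu|)<\infty$. Each fold in (6) is a stream with drift $m=\mu/\sqrt{10}$. Both signs are monitored, so by symmetry we may take $\mu\ge0$. Assumption 1 gives $\mu\in2\Theta$.

*One monitor.* Put $M=\mathbb E\langle a,m\circ\bar f\rangle$, which is finite. Lemma 4, (5) and the monotonicity of $\rho$ give
$$\mathbb EA_0(1)\ge\mathbb EF(m\circ\bar f/176)\ge M/176-\eta.$$
Lemma 3 gives
$$\mathbb EA_0(1)\le\mathbb E\sqrt{J(1)}\le2\eta+M/352.$$
Hence $M\le1056\eta$ and $\mathbb E\sqrt{J(1)}\le5\eta$. Now $f(1)\le\bar f$ and $\varepsilon\|a\circ(\mathbf 1-f(1))\|\le\sqrt{J(1)}$. Therefore
$$\mathbb E\langle a\circ f(1),m\rangle\le1056\eta,\qquad\mathbb E\|a\circ(\mathbf 1-f(1))\|\le1760\eta.$$

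*One fold.* The negated stream has drift $-m\le0$. By Lemma 3, its output $f^-$ satisfies $\mathbb E\|a\circ(\mathbf 1-f^-)\|\le704\eta$. The minimum $f^{(l)}$ of the two outputs in fold $l$ thus has $\mathbb E\ell(f^{(l)},m)\le3520\eta$. It follows that
$$\mathbb E\ell(f^{(l)},\mu)\le\xi:=3520\sqrt{10}\,\eta.$$

*Five folds.* The median of five numbers lies between the minimum and the maximum of any three of them. Apply this to the three folds with the smallest losses. Coordinatewise, $\hat f$ is at most the sum of their $f^{(l)}$, and $\mathbf 1-\hat f$ is at most the sum of their $\mathbf 1-f^{(l)}$. Hence $\ell(\hat f,\mu)\le3\ell_{(3)}$, where $\ell_{(3)}$ is the median loss.

The folds are independent, so Markov's inequality gives $\mathbb P(\ell_{(3)}>y)\le10(\xi/y)^3$. Integrating over $y\ge\xi$ yields $\mathbb E\ell_{(3)}^2\le21\xi^2$.

*Evaluation.* The evaluation set is independent of $\hat f$, and $u_{\hat w}=a\circ\hat f$. By (2), the conditional MSE is at most
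$$2V_*+2\|a\circ(\mathbf 1-\hat f)\|^2+\langle a\circ\hat f,\mu\rangle^2\le2V_*+2\ell(\hat f,\mu)^2.$$
The MSE is therefore at most $2V_*+378\xi^2$. Since $3520\sqrt{3780}<2.2\times10^5$, part (a) follows.

**Part (b).** For $|\theta|\in\Theta$, define $P_\theta$ by giving the rewards the values $\pm\sigma_g(s)$, with means
$$r_1(s)=0,\qquad r_0(s)=-\frac{v_0(s)}{\nu_s}\theta_s,\qquad r_h(s)=\frac{v_h(s)}{\nu_s}\theta_s.$$
Assumption 1 holds, $\mu=\theta$, and $\mathrm{ATE}=\langle a,\theta\rangle$.

The records form a Poisson process on a finite set. Let $\Lambda_0$ be its intensity under $P_0$. Under $P_\theta$ the intensity is $(1+k_\theta)\Lambda_0$, where $k_\theta(g,s,R)=r_g(s)R/\sigma_g^2(s)$. We have $|k_\theta|\le1$, $\int k_\theta\,d\Lambda_0=0$, and
$$\int k_\theta k_{\theta'}\,d\Lambda_0=\sum_s\frac{v_0(s)+v_h(s)}{\nu_s^2}\theta_s\theta_s'=\langle\theta,\theta'\rangle.$$
The likelihood ratio $L_\theta=dP_\theta/dP_0$ is the product of $1+k_\theta$ over the records. Consequently $\mathbb E_0L_\theta L_{\theta'}=e^{\langle\theta,\theta'\rangle}$.

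Let $\hat\tau$ have finite price $P^*$. Let $\pi$ have $\mathbb E\rho(\theta)<\infty$, and put $L_\pi=\int L_\theta\,d\pi$. Then $\mathbb E_0\hat\tau^2\le(P^*\rho_0)^2$, and $\langle a,\theta\rangle\le\mathbb E_\theta\hat\tau+P^*\rho(\theta)$. Averaging and applying Cauchy–Schwarz,
$$\mathbb E\langle a,\theta\rangle\le P^*\mathbb E\rho(\theta)+\mathbb E_0[\hat\tau L_\pi]\le P^*\{\mathbb E\rho(\theta)+\rho_0\|\pi\|_\infty\}.\tag{9}$$
Thus $P^*\ge\Gamma_\infty$.

For the second claim, expand $L_{z\theta}=\sum_dz^dL_\theta^{(d)}$ for $z\in[-1,1]$. If there are $N$ records, then $\sum_d|L_\theta^{(d)}|\le2^N$, which is square integrable. Comparing coefficients in $\mathbb E_0L_{z\theta}L_{z'\theta'}=e^{zz'\langle\theta,\theta'\rangle}$ gives
$$\mathbb E_0L_\theta^{(d)}L_{\theta'}^{(d')}=\mathbb 1\{d=d'\}\,\langle\theta,\theta'\rangle^d/d!.$$
If $\hat\tau$ has degree at most $D$, the Poisson factorial moment formula shows that $\mathbb E_{z\theta}\hat\tau$ is a polynomial in $z$ of degree at most $D$. Hence $\mathbb E_0[\hat\tau L_\theta^{(d)}]=0$ for $d>D$. We may therefore truncate $L_\pi$ at degree $D$ in (9), which replaces $\|\pi\|_\infty$ by $\|\pi\|_D$.

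**Part (c).** Put $n=\sum_sn_0(s)$. Since $\nu_s^2\ge r_{\max}^2/n_0(s)$, we have $0\le\langle\theta,\theta'\rangle\le n$ on $\Theta$. For $d>6n$, $n^d/d!\le(en/d)^d\le2^{-d}$. Therefore
$$\|\pi\|_D^2\le\|\pi\|_\infty^2\le\|\pi\|_D^2+1\le2\|\pi\|_D^2.\qquad\square$$

### B.2 Supporting Lemmas

We use the standard compensation formula. If $H(t,x)$ is predictable and $\iint|H|\,\Lambda(dx)\,dt<\infty$ almost surely, then the sum of $H$ over arrivals up to time $t$, minus $\int_0^t\!\int H\,d\Lambda\,dt'$, is a local martingale. The integrability condition holds in each use below. Indeed, there are finitely many arrivals, $q$ is integrable, and (8) holds. On each path, every $A_T$ with $|T|\le D$ is bounded above and away from zero.

**Lemma 1** (Certificate). *There are $c_T>0$ satisfying (5).*

*Proof.* Equip arrays indexed by $|T|\le D$ with the inner product $\sum_Tc_Tc_T'/T!$. Let $\Phi(\theta)=(\theta^T)_T$. The array $\mathbb E_\pi\Phi(\theta)$ is nonnegative, and by the multinomial theorem its norm is $\|\pi\|_D$.

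Let $\mathcal C$ be the compact convex set of nonnegative arrays of norm at most $\Gamma_D\rho_0$. For every $\pi$ with $\mathbb E\rho(\theta)<\infty$,
$$\max_{c\in\mathcal C}\mathbb E\{\langle c,\Phi(\theta)\rangle-\langle a,\theta\rangle+\Gamma_D\rho(\theta)\}
=\Gamma_D\{\rho_0\|\pi\|_D+\mathbb E\rho(\theta)\}-\mathbb E\langle a,\theta\rangle\ge0.$$
Take any finite subset of $\{\theta\in\Theta:\rho(\theta)<\infty\}$. The minimax theorem for bi-affine functions on compact convex sets gives one $c\in\mathcal C$ satisfying the second inequality of (5) on that subset. By compactness, one $c$ works on the whole set. Adding a small positive number to every coefficient gives (5). $\square$

**Lemma 2** (One update). *For $q\ge2$ and all real $y$,*
$$(1+2y+qy^2)^{-q/2}\le1-qy+18q^2y^2.$$

*Proof.* Put $v=2y+qy^2\ge-1/q$ and $\varphi(v)=(1+v)^{-q/2}$. On $[-1/q,\infty)$ we have $\varphi\le2$ and
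$$\varphi''=\frac q2\Big(\frac q2+1\Big)\frac{\varphi}{(1+v)^2}\le4q^2.$$
If $|y|\le1/q$, then $|v|\le3|y|$, and Taylor's theorem gives
$$\varphi(v)\le1-qv/2+2q^2v^2\le1-qy+18q^2y^2.$$
If $|y|>1/q$, the right side of the claim exceeds $2$. $\square$

**Lemma 3** (The potential grows slowly). *For a stream with any drift $m$,*
$$\mathbb E\sqrt{J(1)}\le2\Gamma_D\rho_0+\varepsilon\,\mathbb E\langle a,m_+\circ\bar f\rangle,$$
*where $m_+$ is the coordinatewise positive part.*

*Proof.* Differentiating the weights in the norm gives
$$\frac{\partial}{\partial f_s}\|A\|_t^2=\lambda\|\partial_sA\|_t^2,\qquad
\frac{\partial}{\partial\lambda}\|A\|_t^2=\sum_sf_s\|\partial_sA\|_t^2=:I(t).$$

*Rule 3 does not increase $J$.* While $f_s$ is being lowered, $\|\partial_sA\|_t>\varepsilon a_s$. Since $\lambda\ge1$, this gives $\partial J/\partial f_s\ge0$ throughout.

*Between arrivals*, $J'=(36q+\lambda')I=-qI$. The same calculation applied to the array $\partial_sA$ shows that $\|\partial_sA\|_t$ does not increase between arrivals. Lowering any coordinate of $f$ does not increase it either. Rule 3 therefore maintains the property
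$$f_s(t)>0\ \Longrightarrow\ \|\partial_sA(t)\|_t\le\varepsilon a_s.\tag{10}$$

*At an arrival*, rule 2 changes $J$ by
$$\Delta(x)=\sum_T\frac{(\lambda f)^T}{T!}(2A_TB_T+qB_T^2),$$
where the state is taken just before the arrival. By (8) and $f_s^2\le f_s$,
$$\int\Delta\,d\Lambda\le2\sum_sf_sm_s\langle A,\partial_sA\rangle_t+qI.$$
All coefficients are nonnegative. So (10) and Cauchy–Schwarz give $0\le\langle A,\partial_sA\rangle_t\le\varepsilon a_s\sqrt J$ whenever $f_s>0$.

By concavity, an arrival increases $\sqrt J$ by at most $\Delta/(2\sqrt J)$. After compensation, the two terms $qI$ cancel, and
$$\sqrt{J(t)}\le\sqrt{J(0)}+\varepsilon\int_0^t\langle a,m_+\circ f\rangle\,dt'+\text{a local martingale starting at }0.$$
Finally, $\lambda(0)\le11^2$ and (5) give $\sqrt{J(0)}\le2\Gamma_D\rho_0$. Localization and Fatou's lemma complete the proof. $\square$

**Lemma 4** (The signal survives noise and discounting). *For a stream with drift $m\ge0$,*
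$$\mathbb EA_0(1)\ge\mathbb E\sum_T\frac{A_T(0)}{T!}\Big(\frac{m\circ\bar f}{16}\Big)^T=\mathbb EF\Big(\frac{m\circ\bar f}{176}\Big).$$

*Proof.* The only properties of $f$ used are that it is adapted, nonincreasing and $[0,1]^K$-valued.

*Step 1: noise factors.* For $|T|\le D$ put $z_{T,s}=A_{T+e_s}/A_T$ and
$$G_T(t)=\frac{A_T(t)}{A_T(0)}\exp\Big(-\int_0^t\sum_sf_sm_sz_{T,s}\,dt'\Big).$$
Consider the $j$-th epoch $(4^{-j},4^{-j+1}]$, on which $q=2^j$. Between arrivals, the logarithmic derivative of $G_T^{-q}$ is
$$q\sum_sf_sm_sz_{T,s}-18q^2\sum_sf_sz_{T,s}^2.$$
An arrival multiplies $G_T^{-q}$ by $(1+2y+qy^2)^{-q/2}$, where $y=\sum_sf_sx_sz_{T,s}$. By Lemma 2 and (8), the $\Lambda$-integral of this multiplier minus one is at most
$$-q\sum_sf_sm_sz_{T,s}+18q^2\sum_sf_s^2z_{T,s}^2.$$
The two displayed quantities have a nonpositive sum. A nonnegative local supermartingale started at one is a supermartingale. Hence, for deterministic $t\le t'$ in the closure of the epoch,
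$$\mathbb E\big[\{G_T(t')/G_T(t)\}^{-2^j}\mid\mathcal F_t\big]\le1.\tag{11}$$

*Step 2: a pathwise expansion.* The function $A_T/G_T$ is absolutely continuous, with derivative $\sum_sf_sm_sA_{T+e_s}/G_T$. Thus
$$A_T(t)=A_T(0)G_T(t)+\sum_s\int_0^tf_s(t')m_sA_{T+e_s}(t')\frac{G_T(t)}{G_T(t')}\,dt'.\tag{12}$$

For each $T$ with $|T|=d$, fix a listing $T=e_{s_1}+\dots+e_{s_d}$. Given $\mathbf t=(t_1,\dots,t_d)\in[0,1]^d$, cut $[0,1]$ at these times. The multi-index $U(t)=\sum_{l:t_l>t}e_{s_l}$ is constant on the interior of each piece. Let $\mathcal G(\mathbf t)$ be the product over the pieces of $G_U(\text{right end})/G_U(\text{left end})$. Put
$$H(\mathbf t)=\prod_{l=1}^df_{s_l}(t_l).$$
Iterate (12) from $T=0$. The iteration stops at degree $D$ and gives
$$A_0(1)=\sum_{|T|\le D}\frac{A_T(0)m^T}{T!}\int_{[0,1]^{|T|}}H(\mathbf t)\,\mathcal G(\mathbf t)\,d\mathbf t.\tag{13}$$
The factor $1/T!$ appears because the integral over the cube counts each time-ordered sequence of contexts $T!$ times.

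Every term in (13) is nonnegative, and $\int H\,d\mathbf t=\bar f^{\,T}$. It remains to prove, for each $T$, that
$$\mathbb E\int H\mathcal G\,d\mathbf t\ge16^{-d}\,W,\qquad W:=\mathbb E\int H\,d\mathbf t.\tag{14}$$

*Step 3: the dependence of $H$ on the noise.* We may assume $W>0$. Let $Q$ be the probability measure $H\,d\mathbb P\,d\mathbf t/W$ on pairs consisting of a stream and a time vector.

Cut the pieces further at the ends of the epochs, and write $\mathcal G=\prod_{j\ge1}\mathcal G_j$, where $\mathcal G_j$ collects the factors from epoch $j$. The product converges because $G_T(t)\to1$ as $t\downarrow0$. For fixed $\mathbf t$, (11) and the tower property give
$$\mathbb E[\mathcal G_j(\mathbf t)^{-2^j}\mid\mathcal F_{4^{-j}}]\le1.$$

Define $H_j(\mathbf t)=\prod_lf_{s_l}(t_l\wedge4^{-j})$. It is $\mathcal F_{4^{-j}}$-measurable. Since $f$ is nonincreasing, $H_j\ge H$, and also
$$\int_0^1f_s(t\wedge4^{-j})\,dt\le4^j\int_0^{4^{-j}}f_s(t)\,dt\le4^j\bar f_s.$$
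Hence $\int H_j\,d\mathbf t\le4^{jd}\int H\,d\mathbf t$. It follows that
$$\mathbb E_Q\mathcal G_j^{-2^j}\le\frac1W\,\mathbb E\int H_j\mathcal G_j^{-2^j}d\mathbf t\le\frac1W\,\mathbb E\int H_j\,d\mathbf t\le4^{jd}.$$

Now $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$. Hölder's inequality for finite products, followed by Fatou's lemma, gives
$$\mathbb E_Q\mathcal G^{-1}\le\prod_{j\ge1}(4^{jd})^{2^{-j}}=16^d.$$
By Jensen's inequality, $\mathbb E_Q\mathcal G\ge16^{-d}$. This is (14). $\square$

### B.3 Proof of Corollary 1

Since $u_w\ge0$, the function $\rho_{\mathcal W}$ is nondecreasing on $\mathbb R_+^K$. It is finite and at least $\sqrt{V_*}$. The lower bound is Theorem 1(b). The upper bound follows from parts (a) and (c). $\square$

### B.4 Proof of Corollary 2

Fix $\pi$ and put $x=\log\|\pi\|_\infty^2\ge0$. For an event $E$ of probability $z>0$, Jensen's inequality gives $e^x\ge z^2\exp(\|\mathbb E[\theta\mid E]\|^2)$. Thus
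$$\|\mathbb E[\theta\mid E]\|^2\le x+2\log(1/z).\tag{15}$$
If $x\ge4\log\kappa$, then $\mathbb E\langle a,\theta\rangle\le\kappa\rho_0\sqrt x\le\rho_0e^{x/2}$. The ratio in (4) is then at most one.

Suppose $x<4\log\kappa$. Put $N=|\mathcal W|$ and $L=\log(eN\kappa)$. Let $E_w$ be the event that $w$ attains (3) at $\theta$, with ties broken in a fixed order, and let $z_w=\pi(E_w)$. On $E_w$, both $\langle u_w,\theta\rangle$ and $\|a-u_w\|$ are at most $\rho(\theta)$, and $\rho(\theta)\le\kappa\rho_0$. By (15),
$$\mathbb E\langle a,\theta\rangle\le\mathbb E\rho(\theta)+\sum_{w:z_w>0}z_w\|a-u_w\|\sqrt{x+2\log(1/z_w)}.$$
The terms with $z_w\ge(N\kappa)^{-2}$ sum to at most $\sqrt{8L}\,\mathbb E\rho(\theta)$. For each other term, $x\le2\log(1/z_w)$, so the term is at most
$$2\kappa\rho_0z_w\sqrt{\log(1/z_w)}\le2\kappa\rho_0\sqrt{z_w}\le2\rho_0/N.$$
Therefore $\Gamma_\infty\le1+\sqrt{8L}\le4\sqrt L$. $\square$

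### B.5 Proof of Corollary 3

Take $\rho=1$ on $\mathcal B$ and $\rho=\infty$ elsewhere. The price is then the worst-case root MSE, and $\Gamma_\infty\ge m(\mathcal B)/(1+\sqrt e)$.

Conversely, suppose $\pi$ is supported on $\mathcal B\cap\Theta$ and $x=\log\|\pi\|_\infty^2>1$. By Jensen's inequality, the law of $\theta/\sqrt x$ is feasible for $m(\mathcal B)$. Hence $\mathbb E\langle a,\theta\rangle\le\sqrt x\,m(\mathcal B)\le\|\pi\|_\infty m(\mathcal B)$. If $x\le1$, then $\pi$ itself is feasible. So $\Gamma_\infty\le m(\mathcal B)$, and Theorem 1 gives the first claim.

For the matroid claim we use the following result of [27]. For every $z\in\mathcal M$ there is a random independent set $S$ with marginals $z$ and with $\mathbb P(E\subseteq S)\le\prod_{s\in E}z_s$ for every set $E$.

Let $(z,\theta)$ be feasible in (7), and let $\pi$ be the law of $\theta\circ\mathbf 1_S$. Then
$$\|\pi\|_\infty^2=\sum_E\mathbb P(E\subseteq S)^2\prod_{s\in E}(e^{\theta_s^2}-1)\le\exp\Big\{\sum_sz_s^2(e^{\theta_s^2}-1)\Big\}\le e.$$
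Thus $m(\mathcal B)$ is at least (7).

Conversely, let $\pi$ be feasible for $m(\mathcal B)$. Put $z_s=\pi(\theta_s>0)$ and $\bar\theta_s=\mathbb E[\theta_s\mid\theta_s>0]$, with $\bar\theta_s=0$ if $z_s=0$. Then $z\in\mathcal M$ and $\bar\theta\in\Theta$. The function $e^y-1$ is superadditive on $\mathbb R_+$ and convex, so
$$e-1\ge\sum_s\mathbb E(e^{\theta_s\theta_s'}-1)\ge\sum_sz_s^2(e^{\bar\theta_s^2}-1).$$
Hence $(z/\sqrt{e-1},\bar\theta)$ is feasible in (7), with value $\mathbb E\langle a,\theta\rangle/\sqrt{e-1}$. $\square$

### B.6 Proof of Proposition 1

Use the laws $P_\theta$ of Section B.1, with $\theta=3a/\|a\|$. Let $E$ be the event that $U(w)\ge\langle u_w,\theta\rangle$ for all $w\in\mathcal W$. Then $P_\theta(E)\ge1/2$ and $\mathbb E_0L_\theta^2=e^9$. Cauchy–Schwarz gives $P_0(E)\ge e^{-9}/4$.

Let $\tilde w$ be the selected weight, and put $y=\langle u_{\tilde w},a\rangle/\|a\|\ge0$. On $E$, comparison with $w=\mathbf 1$ gives $9y^2+2V(\tilde w)\le2V(\mathbf 1)$. By (2), $9y^2\le2\|a\|^2$, so $y\le\|a\|/2$. Hence $\|a-u_{\tilde w}\|\ge\|a\|/2$ and $V(\tilde w)\ge V(\mathbf 1)/4$.

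Under $P_0$ the conditional MSE equals $2V(\tilde w)$. The MSE is therefore at least $e^{-9}V(\mathbf 1)/8$, while the oracle's root MSE is $\rho_0$. The claim follows because $e^{-9/2}/\sqrt8>1/300$. $\square$

### B.7 Proof of Proposition 2

The vectors $u_{w_1}$ and $u_{w_2}$ are linearly independent. We can therefore choose $\theta_1$ and $\theta_2=\theta_1+a/\|a\|$ with $\langle u_{w_i},\theta_i\rangle=0$ for $i=1,2$. At both points the oracle's root MSE is at most $\bar\sigma=\max_i\sqrt{V(w_i)}$.

Scaling up all sample sizes enlarges $\Theta$ and preserves the directions of $a$ and of each $u_w$. We may thus assume $|\theta_i|\in\Theta/2$, so that $|k_{\theta_i}|\le1/2$. Then
$$\mathbb E_{\theta_1}\Big(\frac{dP_{\theta_2}}{dP_{\theta_1}}\Big)^2=\exp\int\frac{(k_{\theta_2}-k_{\theta_1})^2}{1+k_{\theta_1}}\,d\Lambda_0\le e^2.$$
For an estimator with price $P^*$, Cauchy–Schwarz gives
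$$\|a\|=\mathbb E_{\theta_2}[\hat\tau-\langle a,\theta_1\rangle]-\mathbb E_{\theta_2}[\hat\tau-\langle a,\theta_2\rangle]\le(e+1)P^*\bar\sigma.$$
Since $\|a\|^2=V(\mathbf 1)-V_*$, the claim follows. $\square$

## C Limitation

The constant $C$ is large and has not been optimized. The theorem identifies orders of magnitude, so it is informative when the potential gain $\kappa$ is large, as with a small control arm and a long history. We report no numerical experiments.

The design and the second-moment bounds are treated as known, and the oracle is evaluated at those bounds. Adaptation to unknown variances is not addressed. Sample sizes are Poisson rather than fixed, and the context set is finite, although its size is unrestricted.
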